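# STRONG STATIONARITY AND HIDDEN CONVEXITY IN THE MULTIOBJECTIVE OPTIMAL CONTROL OF NON-SMOOTH SEMILINEAR ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems with $N$ Fréchet differentiable objectives, a closed convex set of admissible controls, and the state equation $-\Delta y+f(y)=u$, where $f$ is non-decreasing, Lipschitz continuous, and directionally differentiable. Under a finite-codimension constraint qualification, we prove that weak and proper Pareto stationarity are equivalent to a strong stationarity system with non-negative and positive weights, respectively. The qualification holds at every admissible control if there are no constraints, or if there are box constraints whose bounds avoid the countably many values that $f$ takes at its kinks. Such equivalences were known for $f=\max(0,\cdot)$, unconstrained controls, and objectives in which the control enters through a Tikhonov term. Under a stronger condition, which is again void without constraints, we characterize ordinary Pareto stationarity by a hierarchy of at most $N$ weight vectors and show that $N$ may be needed. For box constraints that are not active everywhere, we prove that the equivalences fail for two suitable linear objectives whenever one bound is active on a ball on which the state sits at a kink of $f$.

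**Mathematics Subject Classification.** 35J61, 49J52, 49K20, 90C29.

*Keywords and phrases:* Multiobjective optimal control, strong stationarity, non-smooth semilinear equation, control constraints, scalarization, constraint qualification.

## 1. INTRODUCTION

This paper characterizes the Pareto stationary points of problems of the form

$$
\begin{aligned}
\text{Minimize}\quad & J(y,u)=\big(J_1(y,u),\dots,J_N(y,u)\big)\\
\text{w.r.t.}\quad & u\in U_{ad}\subset L^2(\Omega),\quad y\in H_0^1(\Omega)\cap H^2(\Omega),\\
\text{s.t.}\quad & -\Delta y+f(y)=u\ \text{ a.e. in }\Omega .
\end{aligned}
\tag{P}
$$

The objectives are Fréchet differentiable, $U_{ad}$ is closed and convex, and $f$ is non-decreasing, Lipschitz continuous, and directionally differentiable; see Assumption 2.1. We look for *strong stationarity conditions*, that is, multiplier systems that are equivalent to the primal first-order conditions.

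For a single objective, such systems are well studied. Christof, Clason, Meyer, and Walther [4] treat $f=\max(0,\cdot)$ without control constraints. Pointwise constraints were included by Wachsmuth [14] for the obstacle problem and by Betz [2] and Nhu and Son [13] for non-smooth semilinear equations. The constraint qualification of [13], which goes back to [2, 14], requires the *closure* of the active set to meet the set where the state sits at the kink in a null set. See also [12] for $f=\max(0,\cdot)$ with a Tikhonov term and bounds that enclose zero.

With several objectives there is a further obstacle. A multiplier system contains one vector of weights, so it forces a weighted sum of the objectives to be stationary. For non-smooth problems, Pareto optimality does not imply this. Consider the equation $y+\max(0,y)=u$ in $\mathbb R$ with the objectives $(-u,\,3y-u)$. The attainable values form the two rays through $(-2,1)$ and $(1,-2)$. Hence $u=0$ is a proper Pareto optimum, but every weighted sum has a descent direction there.

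Christof and Müller [5, Theorem 4.5] overcame this obstacle for

$$
f=\max(0,\cdot),\qquad J_n(y,u)=j_n(y)+\tfrac{\nu_n}{2}\|u\|_{L^2}^2,\qquad U_{ad}=L^2(\Omega).
\tag{1.1}
$$

In this case $\partial_uJ_n$ vanishes almost everywhere on $\{y=0\}$, and the problem becomes Gâteaux differentiable once it is written in terms of the state. In [5, Remark 4.6 iv)], they leave open how multiplier systems relate to Pareto stationarity for other nonlinearities, for other objectives, and under control constraints. The subsequent work [1] concerns scalarization methods and finite-dimensional controls. We are not aware of an equivalence result that covers these three generalizations.

Our main result, Theorem 4.6, treats all three at once. The hidden smoothness of [5] is no longer available, and we replace it by a hidden *convexity*. Let $R\subset\mathbb R^N$ be the set of directional derivatives of the reduced objective vector along tangent directions. We prove the following.

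- Under the finite-codimension condition (CQ) of Section 4, the closure of $R$ is convex. Weak and proper Pareto stationarity are then equivalent to a strong stationarity system. Condition (CQ) holds at every admissible control if $U_{ad}=L^2(\Omega)$, and also for box constraints whose bounds differ almost everywhere from the values of $f$ at its kinks.
- Under the stronger condition (CQ$^+$), which includes the case $U_{ad}=L^2(\Omega)$, the set $R$ itself is convex. Ordinary Pareto stationarity is then characterized by at most $N$ weight vectors that are applied successively. This bound is attained, so ordinary and proper stationarity differ in general, in contrast to the case (1.1).
- Consider box constraints that are not active everywhere. If one bound is active on a ball on which the state sits at a kink, then the equivalences fail for suitable objectives. If the two sets on which a bound is active and the state sits at a kink are open up to null sets, then (CQ) is necessary and sufficient for the equivalences to hold for all objectives.

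The proofs use rapidly oscillating signs, in the tradition of Lyapunov's convexity theorem [11]. Oscillating states require large controls, which could change the objectives by an uncontrolled amount. We show that the oscillations can be realized by controls that the linearized objectives do not see. Finite codimensionality is a familiar hypothesis for maximum principles with state constraints [10], and an observability condition serves as a constraint qualification for a single-objective bilevel problem in [6]. Successive weight vectors are a known device for convex sets; see Che, Kim, Kojima, and Ryan [3].

Section 2 collects properties of the state equation, and Section 3 states the primal optimality conditions. Section 4 contains the convexity results and the main theorem. Section 5 is devoted to sharpness.

### 1.1. Remarks on the notation

We write $Y:=H_0^1(\Omega)\cap H^2(\Omega)$. The scalar product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. For measurable $M\subset\Omega$, we denote by $|M|$ its measure, by $\mathbf 1_M$ its indicator function, and by $L^2(M)$ the elements of $L^2(\Omega)$ that vanish a.e. outside $M$. We set $z^\pm:=\max(0,\pm z)$. Inequalities in $\mathbb R^N$ are componentwise, $\mathbf e_n$ is the $n$-th unit vector, and
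$$\Lambda:=\Big\{\lambda\in\mathbb R^N \ \Big|\ \lambda\ge0,\ \sum_n\lambda_n=1\Big\}.$$
For $p\in L^2(\Omega)$, the functional $\Delta p\in Y^*$ is $z\mapsto(p,\Delta z)$. The letter $c$ denotes generic positive constants.

## 2. PROBLEM SETTING AND PRELIMINARIES

**Assumption 2.1** (Standing assumptions).

i) $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain that is convex or of class $C^{1,1}$.

ii) $f:\mathbb R\to\mathbb R$ is non-decreasing and globally Lipschitz continuous, and has one-sided derivatives $f'_-(t)$ and $f'_+(t)$ at every $t\in\mathbb R$.

iii) $J:Y\times L^2(\Omega)\to\mathbb R^N$ is Fréchet differentiable.

iv) $U_{ad}\subset L^2(\Omega)$ is non-empty, closed, and convex.

Throughout, $\bar u\in U_{ad}$ is a fixed control with state $\bar y$. We define
$$
m:=\tfrac12\big(f'_+(\bar y)+f'_-(\bar y)\big),\qquad \kappa:=\tfrac12\big(f'_+(\bar y)-f'_-(\bar y)\big),\qquad A:=-\Delta+m .
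$$
Then $m,\kappa\in L^\infty(\Omega)$, $m\ge|\kappa|$, and the directional derivative of $f$ is $f'(\bar y;z)=mz+\kappa|z|$. The set of kinks of $f$ and the set on which the state sits at a kink are
$$
\mathcal N:=\{t\in\mathbb R\mid f'_-(t)\ne f'_+(t)\},\qquad Z:=\{\bar y\in\mathcal N\}=\{\kappa\neq0\}.
$$

**Proposition 2.2** (Properties of the state equation). *The solution map $S:L^2(\Omega)\to Y$, $u\mapsto y$, is well defined, Lipschitz continuous, and directionally differentiable. The derivative $z=S'(\bar u;v)$ is the unique solution in $Y$ of*
$$
Az+\kappa|z|=v. \tag{2.1}
$$
*The map $S'(\bar u;\cdot):L^2(\Omega)\to Y$ is a Lipschitz continuous bijection. The operator $A:Y\to L^2(\Omega)$ is an isomorphism, and $A^{-1}$ is self-adjoint on $L^2(\Omega)$.*

*Proof.* The state equation, (2.1), and $Az=v$ all have zero-order terms that are non-decreasing and uniformly Lipschitz in the unknown. By strong monotonicity, they have unique solutions in $H^1_0(\Omega)$ that depend Lipschitz continuously on the right-hand side. Since $-\Delta:Y\to L^2(\Omega)$ is an isomorphism ([7, Theorem 9.15], [8, Theorem 3.2.1.2]), the same holds in $Y$. Self-adjointness follows from Green's formula.

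If $z$ solves (2.1), dominated convergence gives $S^{-1}(\bar y+tz)=\bar u+tv+o(t)$ in $L^2(\Omega)$ as $t\to0^+$. The Lipschitz continuity of $S$ then yields $S(\bar u+tv)=\bar y+tz+o(t)$ in $Y$. $\square$

As in [5], we use the behavior of derivatives on level sets.

**Lemma 2.3** (Level sets).

*i) If $w\in H^2(\Omega)$ and $t\in\mathbb R$, then $\nabla w=0$ and $\Delta w=0$ a.e. in $\{w=t\}$.*

*ii) The set $\mathcal N$ is countable, and $\nabla\bar y=0$ and $\bar u=f(\bar y)$ a.e. in $Z$.*

*Proof.* Part i) is Stampacchia's lemma applied twice; see [5, Lemma 4.1]. If $t\in\mathcal N$ and $\alpha\in\mathbb Q$ lies strictly between $f'_-(t)$ and $f'_+(t)$, then $t$ is a strict local extremum of $s\mapsto f(s)-\alpha s$. A function on $\mathbb R$ has at most countably many strict local extrema, so $\mathcal N$ is countable. Now apply i) to each set $\{\bar y=t\}$ with $t\in\mathcal N$. $\square$

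The tangent cone at $\bar u$ and its lineality space are
$$
T:=\overline{\mathbb R_+(U_{ad}-\bar u)},\qquad W:=T\cap(-T).
$$
Note that $T+W\subset T$.

By *box constraints* we mean $U_{ad}=\{u\in L^2(\Omega)\mid u_a\le u\le u_b\text{ a.e.}\}$ with measurable $u_a,u_b:\Omega\to[-\infty,\infty]$. In this case we set
$$
\mathcal A_a:=\{\bar u=u_a\},\qquad\mathcal A_b:=\{\bar u=u_b\},\qquad\mathcal A:=\mathcal A_a\cup\mathcal A_b,\qquad\mathcal I:=\Omega\setminus\mathcal A .
$$
Then $T=\{v\mid v\ge0\text{ a.e. in }\mathcal A_a,\ v\le0\text{ a.e. in }\mathcal A_b\}$ and $W=L^2(\mathcal I)$.

## 3. FIRST-ORDER NECESSARY OPTIMALITY CONDITIONS IN PRIMAL FORM

Let $\ell_n:=\partial_yJ_n(\bar y,\bar u)\in Y^*$ and $g_n:=\partial_uJ_n(\bar y,\bar u)\in L^2(\Omega)$. We define
$$
D(z,v):=\big(\langle\ell_n,z\rangle+(g_n,v)\big)_{n=1}^N,\qquad F(v):=D\big(S'(\bar u;v),v\big),\qquad R:=F(T).
$$
By the chain rule, $F$ is the directional derivative of $u\mapsto J(S(u),u)$ at $\bar u$. It is continuous and positively homogeneous, so $R$ is a cone.

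**Definition 3.1** (Pareto optimality and stationarity). For a set $M\subset\mathbb R^N$, consider the following properties.

- *Weak:* $\max_nr_n\ge0$ for all $r\in M$.
- *Ordinary:* if $r\in M$ and $r\le0$, then $r=0$.
- *Proper:* there is a $C>0$ with $\min_nr_n+C\max_nr_n\ge0$ for all $r\in M$.

The control $\bar u$ is a local weak, ordinary, or proper *Pareto optimum* if, for some $\delta>0$, the respective property holds for
$$M=\{J(S(u),u)-J(\bar y,\bar u)\mid u\in U_{ad},\ \|u-\bar u\|<\delta\}.$$
It is a global one if $\delta=\infty$ is allowed. It is weakly, ordinarily, or properly *Pareto stationary* if the respective property holds for $M=R$.

For $U_{ad}=L^2(\Omega)$, these are the notions of [5, Definitions 2.3 and 3.2]. Indeed, Geoffrion's trade-off inequality only needs to be checked for a smallest component, with a largest component on the other side.

**Proposition 3.2** (Primal necessary conditions). *Every local weak (proper) Pareto optimum is weakly (properly) Pareto stationary.*

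*Proof.* The weak and the proper property are inequalities for continuous, positively homogeneous functions of $r$. They therefore pass to difference quotients, then to $F(v)$ for $v\in\mathbb R_+(U_{ad}-\bar u)$, and by continuity to $F(v)$ for all $v\in T$. $\square$

## 4. STRONG STATIONARITY CONDITIONS FOR THE PROBLEM (P)

For $\lambda\in\Lambda$, we consider the following system for $\bar p\in L^2(\Omega)$ and $\bar\chi\in L^\infty(\Omega)$:
$$
\begin{gathered}
-\Delta\bar p+\bar\chi\bar p=\sum_{n=1}^N\lambda_n\,\partial_yJ_n(\bar y,\bar u)\quad\text{in }Y^*,\\
\bar\chi\in\operatorname{conv}\{f'_-(\bar y),f'_+(\bar y)\},\qquad \big(f'_+(\bar y)-f'_-(\bar y)\big)\,\bar p\le0\quad\text{a.e. in }\Omega,\\
\Big(\bar p+\sum_{n=1}^N\lambda_n\,\partial_uJ_n(\bar y,\bar u),\;u-\bar u\Big)\ge0\quad\forall u\in U_{ad}.
\end{gathered}
\tag{S$_\lambda$}
$$

We need two conditions, neither of which involves the objectives.

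**Definition 4.1** (Constraint qualifications). Let
$$
\mathcal Q:=\{q\in Y\mid (q,w)=0\ \ \forall w\in W,\quad Aq=0\text{ a.e. in }\Omega\setminus Z\}.
$$
We say that **(CQ)** holds at $\bar u$ if $\dim\mathcal Q<\infty$. We say that **(CQ$^+$)** holds at $\bar u$ if there is an open set $O\subset\Omega$ with $|Z\setminus O|=0$ and $L^2(O)\subset W$.

Condition (CQ$^+$) holds if $U_{ad}=L^2(\Omega)$. For box constraints, it follows from the condition $|Z\cap\overline{\mathcal A}|=0$ used in [13], with $O=\Omega\setminus\overline{\mathcal A}$.

**Lemma 4.2** (Sufficient conditions). *Condition (CQ) holds in each of the following cases.*

*i) $W$ has finite codimension in $L^2(\Omega)$. This covers closed balls of positive radius and finite intersections of closed half-spaces.*

*ii) (CQ$^+$) holds.*

*iii) $U_{ad}$ is given by box constraints and $|Z\cap\mathcal A|=0$. This is true for every $\bar u\in U_{ad}$ if*
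$$
u_a(x)\notin f(\mathcal N)\quad\text{and}\quad u_b(x)\notin f(\mathcal N)\qquad\text{for a.a. }x\in\Omega. \tag{4.1}
$$

*iv) $U_{ad}$ is given by box constraints, $d\le3$, and $|Z\cap\mathcal A^\circ|=0$. Here $\mathcal A^\circ$ is the largest open set that is contained in $\mathcal A$ up to a null set.*

*Proof.* Case i) follows from $\mathcal Q\subset W^\perp$. In the other cases, every $q\in\mathcal Q$ vanishes a.e. in $Z$. In ii) and iii), this holds because $L^2(Z)\subset W$. In iv), $q$ is continuous and vanishes a.e. in $\mathcal I$, so the open set $\{q\neq0\}$ lies in $\mathcal A^\circ$.

Lemma 2.3 i) now gives $Aq=0$ a.e. in $Z$. Hence $Aq=0$ a.e. in $\Omega$, and $q=0$. Finally, $\bar u\in f(\mathcal N)$ a.e. in $Z$ by Lemma 2.3 ii), so (4.1) implies $|Z\cap\mathcal A|=0$. $\square$

The main step is to replace $|z|$ in (2.1) by an arbitrary majorant. Define the convex cone
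$$
\mathcal K:=\{(z,v,\rho)\in Y\times T\times L^2(\Omega)\mid\rho\ge|z|\text{ a.e.}\}
$$
and its image under the relaxed equation,
$$
\widehat R:=\{D(z,v)\mid(z,v,\rho)\in\mathcal K,\ Az+\kappa\rho=v\}.
$$
Then $\widehat R$ is a convex cone that contains $R$. The next result shows that the relaxation does not change the closure.

**Proposition 4.3** (Convexity of the closure). *If (CQ) holds, then $R\subset\widehat R\subset\overline R$. In particular, $\overline R$ is a convex cone.*

*Proof.* Define $E:W\to L^2(Z)$ by $Ew:=\mathbf 1_ZA^{-1}w$. If $\sigma\in L^2(Z)$ is orthogonal to $E(W)$, then $(A^{-1}\sigma,w)=0$ for all $w\in W$, so $A^{-1}\sigma\in\mathcal Q$. Thus $\overline{E(W)}$ has codimension at most $\dim\mathcal Q$ in $L^2(Z)$.

Consider the directions that the linearized objectives do not see, and the closure of their image:
$$
W_0:=\{w\in W\mid D(A^{-1}w,w)=0\},\qquad X_0:=\overline{E(W_0)} .
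$$
We have $W=W_0\oplus W_1$ with $\dim W_1\le N$. The space $X_0+E(W_1)$ is closed and therefore contains $\overline{E(W)}$. Hence $X_0$ has finite codimension in $L^2(Z)$.

Now let $(z,v,\rho)\in\mathcal K$ satisfy $Az+\kappa\rho=v$. Write $z=s\rho$ with measurable $|s|\le1$. Choose measurable $s_k:\Omega\to\{-1,1\}$ that have the same integral as $s$ over the intersection of $\Omega$ with each cube of a grid of width $1/k$. Testing with uniformly continuous functions, which are dense in $L^1(\Omega)$, shows that $s_k\to s$ weakly-$*$ in $L^\infty(\Omega)$. Consequently,
$$
r_k:=\mathbf 1_Z(s_k\rho-z)\rightharpoonup0\quad\text{in }L^2(Z).
$$
The orthogonal projection of $L^2(Z)$ onto the complement of $X_0$ has finite rank, so $\operatorname{dist}(r_k,X_0)\to0$. We can thus choose $w_k\in W_0$ with $\|Ew_k-r_k\|\to0$. No bound on $w_k$ is needed.

Set $z_k:=z+A^{-1}w_k$ and $v_k:=v+w_k\in T$. Then
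$$
D(z_k,v_k)=D(z,v)\qquad\text{and}\qquad\|\mathbf 1_Z(z_k-s_k\rho)\|\to0 .
$$
Since $|s_k\rho|=\rho$ and $\kappa$ vanishes outside $Z$, it follows that $\kappa(|z_k|-\rho)\to0$ in $L^2(\Omega)$. Moreover,
$$
Az_k+\kappa|z_k|=v_k+\kappa(|z_k|-\rho).
$$
The global Lipschitz continuity of $S'(\bar u;\cdot)$ gives $\|z_k-S'(\bar u;v_k)\|_Y\to0$. Therefore
$$
F(v_k)=D(z,v)+D\big(S'(\bar u;v_k)-z_k,\,0\big)\to D(z,v),
$$
and $D(z,v)\in\overline R$. $\square$

The same relaxation produces the adjoint state.

**Proposition 4.4** (Multipliers for a weighted sum). *Let $\lambda\in\Lambda$. If (S$_\lambda$) is solvable, then $\lambda\cdot F(v)\ge0$ for all $v\in T$. Under (CQ), the converse holds as well.*

*Proof.* Put $\ell:=\sum_n\lambda_n\ell_n$ and $g:=\sum_n\lambda_ng_n$.

Let $(\bar p,\bar\chi)$ solve (S$_\lambda$), and write $\bar\chi=m+s\kappa$ with $|s|\le1$. For $v\in T$ and $z=S'(\bar u;v)$, the adjoint equation and (2.1) give
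$$
\lambda\cdot F(v)=(\bar p+g,v)+\int_\Omega\kappa\bar p\,(sz-|z|)\,dx\ge0 .
$$

Conversely, assume (CQ) and $\lambda\cdot F\ge0$ on $T$. By Proposition 4.3, $\lambda\cdot r\ge0$ for all $r\in\widehat R$. Given $(z,v,\rho)\in\mathcal K$, define
$$
e:=Az+\kappa\rho-v,\qquad\eta:=\rho-|z|\ge0,\qquad\tilde z:=S'(\bar u;v-\kappa\eta).
$$
The triple $(\tilde z,v,|\tilde z|+\eta)$ lies in $\mathcal K$ and solves the relaxed equation, so $\lambda\cdot D(\tilde z,v)\ge0$. Since $z=S'(\bar u;v-\kappa\eta+e)$, we obtain
$$
\lambda\cdot D(z,v)\ge-c\|e\|
$$
with $c$ independent of $(z,v,\rho)$.

The convex cone of all such pairs $(e,\lambda\cdot D(z,v))$ in $L^2(\Omega)\times\mathbb R$ is thus disjoint from the open convex cone $\{(e,t)\mid t<-c\|e\|\}$. The latter projects onto all of $L^2(\Omega)$, so a separating hyperplane cannot be vertical. Hence there is a $\bar p\in L^2(\Omega)$ with $\lambda\cdot D(z,v)\ge(\bar p,e)$ on $\mathcal K$, that is,
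$$
\langle\ell,z\rangle-(\bar p,Az)-(\kappa\bar p,\rho)+(\bar p+g,v)\ge0\qquad\forall(z,v,\rho)\in\mathcal K .
$$

Taking $z=\rho=0$ gives the variational inequality in (S$_\lambda$). Taking $z=v=0$ gives $\kappa\bar p\le0$. Testing with $(\pm z,0,|z|)$ gives
$$
|\langle\ell,z\rangle-(\bar p,Az)|\le\int_\Omega|\kappa\bar p|\,|z|\,dx\qquad\forall z\in Y .
$$
Since $Y$ is dense in $L^2(\Omega)$, the functional $z\mapsto\langle\ell,z\rangle-(\bar p,Az)$ is represented by some $\sigma\in L^2(\Omega)$ with $|\sigma|\le|\kappa\bar p|$ a.e. Write $\sigma=s\kappa\bar p$ with $|s|\le1$ and set $\bar\chi:=m+s\kappa$. Then $(\bar p,\bar\chi)$ solves (S$_\lambda$). $\square$

The ordinary property in Definition 3.1 does not pass to the closure of a set. To characterize it, we need the convexity of $R$ itself.

**Proposition 4.5** (Exact convexity). *If (CQ$^+$) holds, then $R$ is a convex cone.*

*Proof.* Since $\kappa|z|\in L^2(O)\subset W$, we have $Az+\kappa|z|\in T$ if and only if $z\in\mathcal C:=A^{-1}T$. Hence $R=\Phi(\mathcal C)$, where
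$$
\Phi(z):=Lz+\int_Oh\,|z|\,dx,\qquad Lz:=D(z,Az),\qquad h:=\kappa\,(g_1,\dots,g_N).
$$
Fix $z_1,z_2\in\mathcal C$. We must show that $\Phi(z_1)+\Phi(z_2)\in\Phi(\mathcal C)$.

For $\theta_1,\theta_2\in C_c^\infty(O)$, we have $A(\theta_iz_i)\in L^2(O)\subset W$. Therefore
$$z_\theta:=(1+\theta_1)z_1+(1+\theta_2)z_2\in\mathcal C .$$
Define the linear map
$$
\Psi(\theta_1,\theta_2):=L(\theta_1z_1+\theta_2z_2)+\int_Oh\,(\theta_1|z_1|+\theta_2|z_2|)\,dx ,
$$
let $V\subset\mathbb R^N$ be its range, and put $G:=O\cap\{z_1z_2<0\}$. If $\theta_1,\theta_2\ge-1$, then
$$
\Phi(z_\theta)=\Phi(z_1)+\Phi(z_2)+\Psi(\theta_1,\theta_2)-2\int_Gh\,\min\big((1+\theta_1)|z_1|,(1+\theta_2)|z_2|\big)\,dx. \tag{4.2}
$$
We will make the last two terms cancel.

*Step 1: $h(x)\in V$ for a.a. $x\in G$.* Let $\mu\in V^\perp$, and choose $p\in L^2(\Omega)$ with $\mu\cdot Lz=(p,Az)$ for all $z\in Y$.

We use the $L^2$-differentiability of Sobolev functions ([15, Theorem 3.4.2], applied to $z_i$ and $\nabla z_i$, together with Lebesgue's theorem for $\nabla^2z_i$). It states that, for a.a. $x$, the quadratic Taylor polynomial $P_i$ formed from the weak derivatives of $z_i$ at $x$ satisfies
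$$
\|\nabla^j(z_i-P_i)\|_{L^2(B_r(x))}=o(r^{2-j+d/2})\qquad\text{as }r\to0^+,\quad j=0,1,2. \tag{4.3}
$$
Fix such an $x\in G$ that is also a Lebesgue point of $|p|^2$, $h|z_1|$, and $h|z_2|$.

Take $\eta\in C_c^\infty(B_1(0))$ with integral one. For small $r$, set $\eta_r:=\eta((\cdot-x)/r)$, $\theta_1:=\eta_rP_2$, and $\theta_2:=-\eta_rP_1$. Then
$$
\zeta_r:=\theta_1z_1+\theta_2z_2=\eta_r\big(P_2(z_1-P_1)-P_1(z_2-P_2)\big).
$$
By (4.3) and the product rule, $\|A\zeta_r\|=o(r^{d/2})$. As $\|p\|_{L^2(B_r(x))}=O(r^{d/2})$, we obtain $\mu\cdot L\zeta_r=o(r^d)$. Dividing $\mu\cdot\Psi(\theta_1,\theta_2)=0$ by $r^d$ and letting $r\to0^+$ yields
$$
\mu\cdot h(x)\,\big(z_2(x)|z_1(x)|-z_1(x)|z_2(x)|\big)=0 .
$$
The second factor is non-zero on $G$, so $\mu\cdot h(x)=0$. Letting $\mu$ run through a basis of $V^\perp$ proves the claim.

*Step 2: for every linear map $M:C_c^\infty(O)\to\mathbb R^k$ and every $\varepsilon>0$, there is an $s\in\ker M$ with $|s|\le1$ and $|O\cap\{|s|\ne1\}|<\varepsilon$.* Using small cubes, choose $\psi_1,\dots,\psi_l\in C_c^\infty(O)$ with values in $[0,1]$ and disjoint supports, each of measure less than $\varepsilon/(2k)$, such that the sets $\{\psi_i=1\}$ cover $O$ up to a set of measure less than $\varepsilon/2$. The polytope
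$$\Big\{t\in[-1,1]^l\ \Big|\ \sum_it_iM\psi_i=0\Big\}$$
is non-empty and compact, so it has a vertex $t$. At most $k$ coordinates of a vertex lie in $(-1,1)$. Thus $s:=\sum_it_i\psi_i$ has the required properties. This is the vertex argument familiar from the Shapley–Folkman lemma.

*Step 3: cancellation.* Let $V\ni\xi\mapsto(\tau_1^\xi,\tau_2^\xi)$ be a linear right inverse of $\Psi$. Choose $\delta>0$ such that $|\tau_i^\xi|\le1$ for all $\xi$ in $V_\delta:=\{\xi\in V\mid|\xi|\le\delta\}$. The requirements
$$
\Psi(s,-s)=0,\qquad\Psi(s\tau_1^\xi,-s\tau_2^\xi)=0\quad\forall\xi\in V
$$
amount to finitely many linear equations for $s$. By Step 2, they have a solution $s\in C_c^\infty(O)$ with $|s|\le1$ and
$$
8\int_{O\cap\{|s|\neq1\}}|h|\,|z_1|\,dx\le\delta .
$$
For $\xi\in V_\delta$, define $\theta_1,\theta_2\in C_c^\infty(O)$ by
$$
1+\theta_1=(1+s)(1+\tau_1^\xi),\qquad1+\theta_2=(1-s)(1+\tau_2^\xi).
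$$
Then $0\le1+\theta_i\le4$ and $\Psi(\theta_1,\theta_2)=\xi$. So (4.2) reads
$$\Phi(z_\theta)=\Phi(z_1)+\Phi(z_2)+\xi-\Xi(\xi),$$
where $\Xi(\xi)$ is twice the integral in (4.2).

The map $\Xi$ is continuous and takes values in $V$ by Step 1. The integrand vanishes wherever $|s|=1$, so $|\Xi(\xi)|\le\delta$. Brouwer's theorem provides a $\xi\in V_\delta$ with $\Xi(\xi)=\xi$, which completes the proof. $\square$

We can now prove the main result.

**Theorem 4.6** (Strong stationarity conditions). *Let Assumption 2.1 hold, and let $\bar u\in U_{ad}$ satisfy (CQ).*

*i) The control $\bar u$ is weakly Pareto stationary if and only if (S$_\lambda$) is solvable for some $\lambda\in\Lambda$.*

*ii) The control $\bar u$ is properly Pareto stationary if and only if (S$_\lambda$) is solvable for some $\lambda\in\Lambda$ with $\lambda>0$.*

*iii) Suppose that (CQ$^+$) holds. Then $\bar u$ is ordinarily Pareto stationary if and only if there are $k\le N$ and $\lambda^1,\dots,\lambda^k\in\Lambda$ with $\lambda^k>0$ such that, for $j=1,\dots,k$,*
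$$
\lambda^j\cdot F(v)\ge0\quad\text{for all }v\in T\text{ with }\lambda^i\cdot F(v)=0\ \ \forall i<j. \tag{4.4}
$$
*For $j=1$, condition (4.4) is equivalent to the solvability of (S$_\lambda$) with $\lambda=\lambda^1$.*

*Proof.* By Proposition 4.4, (S$_\lambda$) is solvable if and only if $\lambda\cdot r\ge0$ for all $r\in R$. This also gives the last assertion of iii).

i) If $\lambda\cdot r\ge0$ with $\lambda\in\Lambda$, then $\max_nr_n\ge0$. Conversely, if $\bar u$ is weakly Pareto stationary, then $\overline R$ is disjoint from the open cone $\{r<0\}$. Since $\overline R$ is a convex cone by Proposition 4.3, separation yields a $\lambda\in\Lambda$ that is non-negative on $R$.

ii) Let $\lambda\in\Lambda$ be positive and non-negative on $R$. If $r\in R$ has $r_l$ as a smallest component, then $\max_nr_n\ge0$ and
$$
0\le\lambda\cdot r\le\lambda_l\min_nr_n+\max_nr_n .
$$
Hence the proper property holds with $C=1/\min_n\lambda_n$.

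Conversely, the proper property passes from $R$ to $\overline R$. The closed convex cone $\overline R$ is therefore disjoint from the compact convex set $-\Lambda$. Strict separation yields a vector that is non-negative on $\overline R$ and negative on $-\Lambda$. All its components are positive, and we normalize it.

iii) Suppose that (4.4) holds and that $F(v)\le0$ for some $v\in T$. By induction, $\lambda^j\cdot F(v)=0$ for all $j$. Since $\lambda^k>0$, we get $F(v)=0$.

Conversely, let $\bar u$ be ordinarily Pareto stationary. By Proposition 4.5, $R$ is convex. We construct weights with increasing supports, following the idea of [3]. Put $\lambda^0:=0$ and $H_j:=\{r\in\mathbb R^N\mid\lambda^i\cdot r=0\ \forall i\le j\}$.

Suppose that $\lambda^0,\dots,\lambda^{j-1}$ have been constructed, that $\dim H_{j-1}=N-j+1$, and that $I:=\{n\mid\lambda_n^{j-1}=0\}$ is not empty. Because the supports increase, $\mathbf e_n\in H_{j-1}$ for $n\in I$. The convex sets
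$$
R\cap H_{j-1}\qquad\text{and}\qquad\{r\in H_{j-1}\mid r\le0,\ r\ne0\}
$$
are non-empty, disjoint, and invariant under positive scaling. Separating them in $H_{j-1}$, we find a $\mu\in H_{j-1}\setminus\{0\}$ that is non-negative on $R\cap H_{j-1}$ and satisfies $\mu_n\ge0$ for $n\in I$.

For large $t$, the vector $\mu+t\lambda^{j-1}$ is non-negative and has positive components outside $I$. It acts on $H_{j-1}$ in the same way as $\mu$ and is in particular non-zero. Its normalization $\lambda^j\in\Lambda$ satisfies (4.4), and $\dim H_j=N-j$.

If $\lambda^j>0$, we stop. Otherwise $H_j$ contains a unit vector, so $j<N$ and the construction continues. $\square$

For box constraints, we obtain a statement whose hypothesis involves only the data.

**Corollary 4.7** (Box constraints). *Let $U_{ad}$ be given by box constraints that satisfy (4.1). Then parts i) and ii) of Theorem 4.6 hold at every $\bar u\in U_{ad}$. In particular, every local weak Pareto optimum satisfies (S$_\lambda$) for some $\lambda\in\Lambda$, and every local proper Pareto optimum does so with $\lambda>0$.*

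*Proof.* Combine Lemma 4.2 iii), Theorem 4.6, and Proposition 3.2. $\square$

**Remark 4.8.**

i) Theorem 4.6 contains [5, Theorem 4.5]. In the case (1.1), Lemma 2.3 gives $g_n=\nu_n\bar u=0$ a.e. in $Z$. The last line of (S$_\lambda$) becomes $\bar p=-\sum_n\lambda_n\nu_n\bar u$, so $\bar p=0$ a.e. in $Z$. The sign condition is then void, $\bar\chi\bar p=\mathbf 1_{\{\bar y>0\}}\bar p$, and we recover the system of [5]. Moreover, $h=0$ in the proof of Proposition 4.5, so $R=L(Y)$ is a subspace and hence closed. The separation argument in the proof of part ii) then shows that ordinary stationarity implies proper stationarity.

ii) For $f=\max(0,\cdot)$, condition (4.1) only asks that $u_a\ne0$ and $u_b\neq0$ a.e.

iii) For $N=1$, Lemma 4.2 replaces the closure of the active set in the qualification of [13] by the active set itself and, if $d\le3$, by its essential interior $\mathcal A^\circ$. This comparison concerns our setting of distributed controls and Dirichlet boundary conditions.

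iv) For $j\ge2$, the conditions (4.4) are stated in primal form. We do not know whether part iii) of Theorem 4.6 holds under (CQ) alone.

## 5. SHARPNESS OF THE RESULTS

We first show that part iii) of Theorem 4.6 cannot be shortened, even for the state equation of [5] without control constraints.

**Proposition 5.1** ($N$ weight vectors may be needed). *Let $f=\max(0,\cdot)$, $U_{ad}=L^2(\Omega)$, and $N\ge2$. There are continuous linear objectives for which $\bar u=0$ is a global ordinary Pareto optimum and ordinarily Pareto stationary, and for which (4.4) with $\lambda^k>0$ forces $k\ge N$. In particular, $\bar u$ is not properly Pareto stationary.*

*Proof.* Choose non-negative, non-zero $\varphi_1,\dots,\varphi_{N-1}\in C_c^\infty(\Omega)$ with disjoint supports, and put $\varphi_N:=0$. Define
$$
J_n(y,u):=\int_\Omega\Big(\varphi_n^2-\sum_{j<n}\varphi_j\Big)(2u+2\Delta y-y)\,dx .
$$
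For $y=S(u)$, the last factor equals $2y^+-y=|y|$. Since $S$ is positively homogeneous, we have
$$
F_n(v)=J_n(S(v),v)=\int_\Omega\Big(\varphi_n^2-\sum_{j<n}\varphi_j\Big)|z|\,dx ,
$$
where $z=S(v)$ ranges over all of $Y$. If $F(v)\le0$, we obtain successively $\varphi_1z=0,\dots,\varphi_{N-1}z=0$, and so $F(v)=0$. This proves optimality and stationarity.

Let $\lambda^1,\dots,\lambda^k\in\Lambda$ satisfy (4.4). We show by induction on $j\le\min(k,N-1)$ that $\lambda^j_n=0$ for all $n>j$. For $z\in C_c^\infty(\{\varphi_j>0\})$ and $v=S^{-1}(z)$, we have $F_n(v)=0$ for $n<j$. By the induction hypothesis, $\lambda^i\cdot F(v)=0$ for $i<j$. Hence (4.4) gives
$$
\int_\Omega\varphi_j\Big(\lambda_j^j\varphi_j-\sum_{n>j}\lambda_n^j\Big)|z|\,dx\ge0
$$
for all such $z$. Since $\varphi_j$ takes arbitrarily small positive values, $\sum_{n>j}\lambda^j_n=0$.

Thus $\lambda^k>0$ requires $k\ge N$. The last assertion follows from Theorem 4.6 ii), because proper stationarity would allow $k=1$. $\square$

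Next, we show that control constraints can destroy the convexity. If a bound is active on a ball inside $Z$, the linearized state is a supersolution or subsolution there. Finitely many linear functionals can then detect its oscillations.

**Theorem 5.2** (Failure of scalarization). *Let $U_{ad}$ be given by box constraints, and let $\bar u\in U_{ad}$ satisfy $|\mathcal I|>0$. Suppose that $Z\cap\mathcal A_a$ or $Z\cap\mathcal A_b$ contains an open ball up to a null set. Then there are two continuous linear objectives such that*

*i) $\bar u$ is properly Pareto stationary;*

*ii) for every $\lambda\in\Lambda$, there is a $v\in T$ with $\lambda\cdot F(v)<0$, so that (S$_\lambda$) has no solution.*

*If $f$ is positively homogeneous, for instance $f=\max(0,\cdot)$, then $\bar u$ is even a global proper Pareto optimum for these objectives.*

*Proof.* Replacing $(y,u,f)$ by $(-y,-u,-f(-\,\cdot))$ if necessary, we may assume that the ball $B$ lies in $Z\cap\mathcal A_a$ up to a null set. By Lemma 2.3, $\bar y$ equals a constant $t\in\mathcal N$ a.e. in $B$. Put $a:=f'_+(t)$ and $b:=f'_-(t)$, so that $a,b\ge0$ and $a\ne b$.

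Call $(z,v)\in Y\times L^2(\Omega)$ a *local pair* if
$$
-\Delta z+az^+-bz^-=v\ge0\quad\text{a.e. in }B .
$$
For every $v\in T$, the pair $(S'(\bar u;v),v)$ is local. For a local pair, $|z|=\kappa^{-1}(v-Az)$ in $B$, where $\kappa=(a-b)/2\neq0$. So for each $\phi\in C_c^\infty(B)$, the integrals $\int\phi z^\pm\,dx$ agree on local pairs with continuous *linear* functionals on $Y\times L^2(\Omega)$.

*Step 1: three functionals.* Kato's inequality [9] states that $\Delta w^+\ge\mathbf 1_{\{w>0\}}\Delta w$ in the sense of distributions whenever $w,\Delta w\in L^1_{loc}$. For a local pair and $w=-z$, it gives
$$
\mu:=(\Delta-b)z^-\ge0,\qquad(\Delta-a)z^+=\mu-v\qquad\text{in }H^{-1}(B), \tag{5.1}
$$
where the second relation follows from $z^+=z+z^-$ and the equation.

Fix concentric balls $B''\Subset B'\Subset B$. Choose a non-negative $\varphi\in C_c^\infty(B)$ with $\varphi=1$ on $B'$, and a non-negative, non-zero $\psi\in C_c^\infty(B'')$. For local pairs, define
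$$
P:=\int_B\psi z^+dx,\qquad M:=\int_B\psi z^-dx,\qquad\Gamma:=\langle\mu,\varphi\rangle+\int_B\varphi v\,dx .
$$
These quantities are non-negative. Since $\langle\mu,\varphi\rangle=\int_B(\Delta\varphi-b\varphi)z^-dx$, all three are restrictions of continuous linear functionals, which we denote by the same letters.

*Step 2: there is a $c_0>0$ with $\min(P,M)\le c_0\Gamma$ for all local pairs.* Let $h_\pm\in z^\pm+H_0^1(B')$ solve
$$-\Delta h_++ah_+=0,\qquad-\Delta h_-+bh_-=0\qquad\text{in }B'.$$
By the maximum principle, $h_\pm\ge0$. By (5.1), the differences $e_\pm:=h_\pm-z^\pm\in H^1_0(B')$ satisfy
$$(-\Delta+a)e_+=\mu-v,\qquad(-\Delta+b)e_-=\mu .$$

Let $\tau\in H_0^1(B')$ solve $(-\Delta+a)\tau=\operatorname{sgn}e_+$. The maximum principle gives $|\tau|\le c$, so the extension of $\tau$ by zero satisfies $|\tau|\le c\varphi$. As $\mu$ and $v$ are non-negative on $B$,
$$
\|e_+\|_{L^1(B')}=\langle\mu-v,\tau\rangle\le c\Gamma .
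$$
In the same way, $\|e_-\|_{L^1(B')}\le c\Gamma$.

Harnack's inequality [7, Corollary 8.21] gives $\sup_{B''}h_\pm\le c\inf_{B''}h_\pm$, with $c$ independent of the pair. Therefore
$$
P\le c\Big(\inf_{B''}h_++\Gamma\Big),\qquad M\le c\Big(\inf_{B''}h_-+\Gamma\Big).
$$
At almost every point, one of $z^+$ and $z^-$ vanishes, so $\min(h_+,h_-)\le|e_+|+|e_-|$. Integrating over $B''$ shows that the smaller of the two infima is at most $c\Gamma$. This proves the claim.

*Step 3: the objectives.* Set
$$
J_1:=M-2P+3c_0\Gamma,\qquad J_2:=P-2M+3c_0\Gamma .
$$
For a local pair with $P\ge M$, Step 2 gives
$$J_2\ge P+M\ge0,\qquad J_1+2J_2=9c_0\Gamma-3M\ge0 .$$
The case $M\ge P$ is symmetric. Thus, for all local pairs,
$$
\min(J_1,J_2)+2\max(J_1,J_2)\ge0. \tag{5.2}
$$
Since $J$ is linear, $F(v)=J(S'(\bar u;v),v)$, and i) follows.

For ii), consider $v_\pm:=\pm\mathbf 1_{\mathcal I}\in T$, which vanish a.e. in $B$. Let $z_\pm\in Y$ solve $-\Delta z_\pm+f'_\pm(\bar y)z_\pm=v_\pm$. Since $|\mathcal I|>0$ and $\Omega$ is connected, the maximum principle and the weak Harnack inequality [7, Theorem 8.18] give $z_+>0>z_-$ a.e. In particular, $z_\pm=S'(\bar u;v_\pm)$.

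For both pairs, $\mu=0$ in $B$, and hence $\Gamma=0$. Consequently, $F(v_+)$ is a positive multiple of $(-2,1)$ and $F(v_-)$ is a positive multiple of $(1,-2)$. Every $\lambda\in\Lambda$ has a negative scalar product with one of these vectors, because their sum is $(-1,-1)$. Together with Proposition 4.4, this proves ii).

Finally, let $f$ be positively homogeneous. Then $t=0$, $f(s)=as^+-bs^-$, and $\bar y=\bar u=u_a=0$ a.e. in $B$. So $(S(u),u)$ is a local pair for every $u\in U_{ad}$, and $J(\bar y,\bar u)=0$. Now (5.2) says that $\bar u$ is a global proper Pareto optimum. $\square$

For sufficiently regular sets, Theorems 4.6 and 5.2 together give an exact criterion.

**Corollary 5.3** (Necessity of the constraint qualification). *Let $U_{ad}$ be given by box constraints, and let $\bar u\in U_{ad}$ satisfy $|\mathcal I|>0$. Suppose that $Z\cap\mathcal A_a$ and $Z\cap\mathcal A_b$ coincide with open sets up to null sets. Then the following are equivalent.*

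*i) $|Z\cap\mathcal A|=0$.*

*ii) (CQ) holds at $\bar u$.*

*iii) For every $N$ and every Fréchet differentiable $J$, weak Pareto stationarity of $\bar u$ implies that (S$_\lambda$) is solvable for some $\lambda\in\Lambda$.*

*iv) For every $N$ and every Fréchet differentiable $J$, proper Pareto stationarity of $\bar u$ implies that (S$_\lambda$) is solvable for some $\lambda\in\Lambda$ with $\lambda>0$.*

*Proof.* Lemma 4.2 shows that i) implies ii), and Theorem 4.6 shows that ii) implies iii) and iv). If i) fails, then one of the two open sets is non-empty and contains a ball. Theorem 5.2 then shows that both iii) and iv) fail. $\square$

Without the regularity hypothesis, i) need not be necessary, since Lemma 4.2 iv) allows $Z\cap\mathcal A$ to have positive measure. Whether (CQ) is necessary for arbitrary measurable active sets remains open.
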